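\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cH}{\mathcal{H}}

\title{Hubs and Spokes Learning: A Short Convergence Proof from the Hub Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of
\citet{hsl} for \emph{Hubs and Spokes Learning} (HSL). The proof uses the fact
that HSL produces conditionally i.i.d.\ models twice per round. The hub models
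are i.i.d.\ before they gossip, which reduces the analysis of gossip to one
binomial moment and the Cauchy--Schwarz inequality. The spoke models are
i.i.d.\ before they train, so the hub average moves, in expectation, along the
negative global gradient at a spoke's model. One descent inequality then bounds
the quantity in the theorem directly. We obtain the same rate under the same
assumptions, for all network sizes and budgets, with smaller numerical
constants.
\end{abstract}

\section{Introduction}

Nodes that train a shared model without a central server must decide how much
to communicate. Sparse exchanges are cheap, but they let the local models
disagree, and uncoordinated exchanges also disturb their average. In Hubs and
Spokes Learning \citep{hsl}, the nodes that hold data (spokes) communicate
through a layer of aggregators (hubs), in three random stages called push,
gossip and pull. The main theorem of that paper gives a convergence rate on
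smooth nonconvex objectives in terms of the three communication budgets.

The original proof follows the analysis of Epidemic Learning \citep{el}. It
tracks the average of the spokes and proves three properties of each of the
three stages. Its longest calculations concern gossip, which is analyzed for
arbitrary inputs and so produces many cross terms.

\paragraph{Following the Hub Average:}
The inputs to gossip in HSL are far from arbitrary: every hub samples the same
population independently. The same is true of the spokes when they sample the
hubs. To use both facts, we observe the system between gossip and pull, and we
track the average of the hubs. The contributions are as follows.

\begin{enumerate}
\item \textbf{Gossip Without Cross Terms:} On i.i.d.\ inputs, the gossip matrix
matters only through its squared entries and its squared column sums. Each
column has just $b_{hh}+1$ nonzero entries, where $b_{hh}$ is the gossip budget,
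so the former control the latter.
\item \textbf{Direct Descent:} The spoke models have a common law, so their
local gradients average in expectation to the global gradient \emph{at a spoke's
model}. There is no need to prove convergence for an averaged model and then
transfer it to the spokes.
\item \textbf{The Full Theorem:} The argument recovers the rate of \citet{hsl}
with exactly their mixing parameters. It needs two elementary lemmas, both
proved here.
\end{enumerate}

\section{Background and Related Work}

There are $n_s$ spokes. Spoke $i$ has a data distribution $\mathcal D_i$ and an
objective $f^{(i)}(x):=\E_{\xi\sim\mathcal D_i}[f(x,\xi)]$ on $\R^d$. The aim is
to minimize $F:=\frac1{n_s}\sum_i f^{(i)}$. For a list
$Y=(y^{(1)},\dots,y^{(N)})$ with average $\bar y$, the \emph{consensus distance}
is
\begin{equation}\label{eq:cd}
\CD(Y):=\frac1N\sum_{i}\|y^{(i)}-\bar y\|^2
       =\frac1N\sum_{i}\|y^{(i)}\|^2-\|\bar y\|^2 .
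\end{equation}
The variance of a random vector $w$ is
$\Var(w):=\E\|w-\E w\|^2=\min_a\E\|w-a\|^2$.

\paragraph{Peer-to-Peer Learning (P2PL):}
The usual analysis of decentralized SGD combines the descent inequality for
nonconvex SGD \citep{gl} with a recursion for the consensus distance, and then
balances the step size \citep{lian,koloskova}. We keep this outline. Following
one sequence while gradients are evaluated at nearby points is also the
perturbed iterate viewpoint of \citet{mania}.

\paragraph{Epidemic Learning (EL):}
The gossip stage of HSL is the EL-Local protocol of \citet{el}. The parameter
$\beta_{hh}$ below is theirs, as is its derivation from the binomial law of the
in-degree. Their analysis and its extension by \citet{hsl} are the closest
earlier work, and we know of no other proof of the HSL theorem. Random averaging
that preserves the mean only in expectation had been studied before, for
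instance by \citet{fh}.

\paragraph{Other Approaches:}
Both of our observations have relatives. \citet{vogels} assess a topology by how
much it reduces the variance of independent noise. \citet{tks} use the fact that
a symmetric doubly stochastic matrix acts on independent gradient noise through
the sum of its squared eigenvalues. We apply this principle to the hub models
themselves, with a random matrix that is not doubly stochastic. In Teleportation
\citep{teleport}, models move to freshly sampled nodes, and heterogeneity enters
the rate like gradient noise. The pull stage has a similar effect here. None of
these results is used as a black box.

\section{Hubs and Spokes Learning (HSL)}\label{sec:hsl}

We recall the method of \citet{hsl}. It has $n_s\ge2$ spokes, $n_h\ge2$ hubs, and
integer budgets $1\le b_{hs}\le n_s$, $1\le b_{hh}\le n_h-1$ and
$1\le b_{sh}\le n_h$.

\paragraph{Training in HSL:}
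All spokes start from $x_0^{(i)}=x_0$. In round $t$, spoke $i$ draws
$\xi_t^{(i)}\sim\mathcal D_i$ and computes
\[
y_t^{(i)}=x_t^{(i)}-\gamma\nabla f(x_t^{(i)},\xi_t^{(i)}).
\]
Three communication stages follow.
\begin{enumerate}
\item \textbf{Spoke-to-Hub Push:} Hub $k$ picks $b_{hs}$ spokes and sets
$z_t^{(k)}$ to the average of their vectors $y_t^{(i)}$.
\item \textbf{Hub-to-Hub Gossip:} Hub $k$ picks $b_{hh}$ other hubs and sends
them $z_t^{(k)}$. It sets $u_{t+1}^{(k)}$ to the equally weighted average of its
own vector and all those it receives.
\item \textbf{Hub-to-Spoke Pull:} Spoke $i$ picks $b_{sh}$ hubs and sets
$x_{t+1}^{(i)}$ to the average of their vectors $u_{t+1}^{(k)}$.
\end{enumerate}
Each subset is uniform, and all subsets and data samples are mutually
independent. Capital letters $X_t,Y_t,U_t$ denote the lists of models. Our
$y_t,z_t,u_{t+1}$ are called $x_{t+1/4},x_{t+2/4},x_{t+3/4}$ by \citet{hsl}.

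This is the process analyzed in their proof. Their pseudocode differs from it in
two respects. It fixes the in-degree of gossip instead of the out-degree, and our
proof covers that version too (Remark~\ref{rem:rules}). It also has a parameter
for the number of local steps. Their proof takes one step, and the stated rate is
false for two (Remark~\ref{rem:local}).

\section{Theoretical Analysis}

\subsection{Convergence of HSL}

The assumptions are those of \citet{hsl}. We write out the unbiasedness that
their proof also uses.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $f^{(i)}$ is differentiable with an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

\begin{assumption}[Bounded Stochastic Noise]\label{a:noise}
For every $i$ and $x$, the vector $\nabla f(x,\xi)$ with $\xi\sim\mathcal D_i$
has mean $\nabla f^{(i)}(x)$ and variance at most $\sigma^2$.
\end{assumption}

\begin{assumption}[Bounded Heterogeneity]\label{a:het}
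For every $x$, we have
$\frac1{n_s}\sum_i\|\nabla f^{(i)}(x)-\nabla F(x)\|^2\le\cH^2$.
\end{assumption}

The mixing parameters of the three stages are
\begin{gather*}
\beta_{hs}:=\frac1{b_{hs}}\Bigl(1-\frac{b_{hs}-1}{n_s-1}\Bigr),\qquad
\beta_{sh}:=\frac1{b_{sh}}\Bigl(1-\frac{b_{sh}-1}{n_h-1}\Bigr),\\
\beta_{hh}:=\frac1{b_{hh}}\Bigl(1-\Bigl(1-\frac{b_{hh}}{n_h-1}\Bigr)^{n_h}\Bigr)
-\frac1{n_h-1},
\end{gather*}
and they enter the rate through
\[
\beta_{HSL}:=\beta_{sh}\beta_{hh}\beta_{hs},\qquad
\beta':=\frac12\Bigl[\beta_{HSL}+\frac{n_s}{n_h}\beta_{hs}(1+\beta_{hh})\Bigr].
\]

\begin{theorem}[\citealp{hsl}, Theorem 4.4, with new constants]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:het} hold, let
$\Delta_0:=F(x_0)-\inf F<\infty$, and put $\tau^2:=\sigma^2+\cH^2$. For all
$T\ge1$ and $0<\gamma\le\frac1{20L}$,
\begin{equation}\label{eq:main}
\frac1{n_sT}\sum_{t=0}^{T-1}\sum_{i=1}^{n_s}\E\|\nabla F(x_t^{(i)})\|^2
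\le\frac{3\Delta_0}{\gamma T}
+\frac{\gamma L}{n_s}\bigl(2\sigma^2+300\beta'\tau^2\bigr)
+135\gamma^2L^2\beta_{HSL}\tau^2 .
\end{equation}
In particular, suppose that $\gamma\le\frac1{20L}$ and $\gamma\in\Theta(\gamma_*)$,
where
\[
\gamma_*:=\min\Biggl\{
\sqrt{\frac{n_s\Delta_0}{TL((1+\beta')\sigma^2+\beta'\cH^2)}},\;
\sqrt[3]{\frac{\Delta_0}{TL^2\beta_{HSL}(\sigma^2+\cH^2)}},\;
\frac1{20L}\Biggr\}.
\]
Then the left side of \eqref{eq:main} is
\begin{equation}\label{eq:rate}
\mathcal O\Biggl(
\sqrt{\frac{L\Delta_0}{Tn_s}\bigl((1+\beta')\sigma^2+\beta'\cH^2\bigr)}
+\sqrt[3]{\frac{L^2\beta_{HSL}\Delta_0^2(\sigma^2+\cH^2)}{T^2}}
+\frac{L\Delta_0}{T}\Biggr).
\end{equation}
\end{theorem}

The cap $\frac1{20L}$ is the one in the original proof, so the step size chosen
there is covered. A quotient with denominator zero is read as $+\infty$. If
$\gamma_*=0$, then $x_0$ is a minimizer, no model moves, and \eqref{eq:rate} is
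trivial. Appendix~\ref{app:lemmas} states the two lemmas,
Appendix~\ref{app:thm} derives the theorem from them, and
Appendix~\ref{app:proofs} proves them.

\subsection{Consensus Distance Ratio in HSL}

The proof shows where the parameters come from. Push turns a consensus distance
into a variance, with factor $\beta_{hs}$. Gossip turns this variance into a
consensus distance, with factor at most $\beta_{hh}$. Pull turns that into a
variance again, with factor $\beta_{sh}$. The result is the second inequality in
\eqref{eq:comm} below, which implies the ratio bound
$\E\,\CD(X_{t+1})\le\beta_{HSL}\,\E\,\CD(Y_t)$ of \citet{hsl}.

The two summands of
$2\beta'/n_s=\beta_{HSL}/n_s+\beta_{hs}(1+\beta_{hh})/n_h$ measure the noise that
communication adds to the hub average. The first comes from pull, and the second
from push and gossip together.

\section{Evaluation}

Since the method is unchanged, we compare proofs and report no experiments.
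Table~\ref{tab:compare} lists what each argument has to do.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.21\textwidth}p{0.39\textwidth}p{0.32\textwidth}@{}}
\toprule
 & \citet{hsl} & This paper\\
\midrule
Auxiliary results & Six lemmas, three of them proved once for each stage
 & Two lemmas\\[2pt]
Mean after gossip & Conditioning on in-degrees & Rows sum to one\\[2pt]
Contraction by gossip & Conditional moments of pairs of edge indicators
 & Variances add\\[2pt]
Drift under gossip & Signs of double, triple and quadruple sums
 & Cauchy--Schwarz in each column\\[2pt]
Consensus bound & Coupled bounds on pairwise model and gradient differences
 & One recursion, with ratio $7/8$\\[2pt]
Gradients at spokes & Transferred from the averaged model
 & Appear in the descent inequality\\[2pt]
Constants in \eqref{eq:main} & $4,\ 8,\ 5304,\ 1000$ & $3,\ 2,\ 300,\ 135$\\
\bottomrule
\end{tabular}
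\caption{\textbf{The two proofs of Theorem~\ref{thm:main}.} The original gossip
estimates are stated for arbitrary inputs. Ours are stated for i.i.d.\ inputs,
which is all the theorem needs.}
\label{tab:compare}
\end{table}

\section{Discussion}

The two sampling stages that HSL adds to Epidemic Learning make it easier to
analyze. Push supplies the independence that removes the cross terms from gossip.
Pull supplies the common law that turns local gradients into the global one. The
argument also shows how little is required of the hub network: the same bound
holds on any fixed $b_{hh}$-regular graph, even a disconnected one
(Remark~\ref{rem:rules}). It does rely on fresh uniform sampling between the two
layers, and it does not apply when spokes are tied to particular hubs.

\newpage
\appendix

\section{Useful Lemmas}\label{app:lemmas}

The first lemma is the classical formula for sampling without replacement
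\citep{cochran}. It handles both push and pull.

\begin{lemma}[Sampling]\label{lem:sample}
Let $Y$ be a fixed list of $N\ge2$ vectors, and let $1\le b\le N$. The average of
$Y$ over a uniformly random set of $b$ indices has mean $\bar y$ and variance
$\frac1b\bigl(1-\frac{b-1}{N-1}\bigr)\CD(Y)$.
\end{lemma}

\begin{lemma}[Gossip on i.i.d.\ inputs]\label{lem:gossip}
Let the inputs $z^{(1)},\dots,z^{(n_h)}$ of the gossip stage be i.i.d.\ with mean
$\mu$ and variance $v$, and independent of the choice of recipients. Then the
output list $U$ satisfies
\[
\E\bar u=\mu,\qquad
\Var(\bar u)\le\frac{1+\beta_{hh}}{n_h}\,v,\qquad
\E\,\CD(U)\le\beta_{hh}\,v .
\]
Moreover, $0\le\beta_{hh}\le(5/6)^2$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\begin{proof}
Set $u_0^{(k)}:=x_0$ for every hub, so that $X_t$ is pulled from $U_t$ also when
$t=0$. Let $\E_t$ and $\Var_t$ be conditional on all draws made \emph{before} this
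pull. Under this conditioning, Lemma~\ref{lem:sample} shows that the models
$x_t^{(1)},\dots,x_t^{(n_s)}$ are i.i.d.\ with mean $\bar u_t$ and variance
$\beta_{sh}\CD(U_t)$. Write $x_t$ for any one of them, and define $r_t,s_t\ge0$ by
\[
r_t^2:=\E\|x_t-\bar u_t\|^2=\beta_{sh}\,\E\,\CD(U_t),\qquad
s_t^2:=\E\,\CD(Y_t).
\]
All models have finite second moments, by induction on $t$ and
Assumptions~\ref{a:smooth} and~\ref{a:noise}.

\paragraph{Step 1: Communication.}
Given all draws up to the computation of $Y_t$, the vectors $z_t^{(k)}$ are
i.i.d.\ with mean $\bar y_t$ and variance $\beta_{hs}\CD(Y_t)$, again by
Lemma~\ref{lem:sample}. By Lemma~\ref{lem:gossip}, $\bar u_{t+1}$ has conditional
mean $\bar y_t$, and
\begin{equation}\label{eq:comm}
\E\|\bar u_{t+1}-\bar y_t\|^2\le\frac{\beta_{hs}(1+\beta_{hh})}{n_h}\,s_t^2,
\qquad r_{t+1}^2\le\beta_{HSL}\,s_t^2 .
\end{equation}

\paragraph{Step 2: Consensus.}
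Compare $y_t^{(i)}$ with
$a_t^{(i)}:=\bar u_t-\gamma\nabla f^{(i)}(\bar u_t)$, the noiseless step from the
hub average. The map $x\mapsto x-\gamma\nabla f^{(i)}(x)$ is
$\frac{21}{20}$-Lipschitz, and the gradient noise is centered given the past.
Hence
\begin{equation}\label{eq:local}
\E\|y_t^{(i)}-a_t^{(i)}\|^2\le\bigl(\tfrac{21}{20}r_t\bigr)^2+\gamma^2\sigma^2 .
\end{equation}
By Assumption~\ref{a:het}, the list $(a_t^{(i)})_i$ has consensus distance at most
$\gamma^2\cH^2$. The triangle inequality for the seminorm
$(\E\,\CD(\cdot))^{1/2}$, together with \eqref{eq:cd} and \eqref{eq:local}, gives
\[
s_t\le\tfrac{21}{20}r_t+\gamma(\sigma+\cH).
\]
We have $r_0=0$, and $r_{t+1}\le\frac56s_t$ because $\beta_{HSL}\le\beta_{hh}$.
Since $\frac{21}{20}\cdot\frac56=\frac78$, induction yields
$s_t\le8\gamma(\sigma+\cH)$. Thus, for all $t$,
\begin{equation}\label{eq:cons}
s_t^2\le128\gamma^2\tau^2,\qquad r_t^2\le128\beta_{HSL}\gamma^2\tau^2 .
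\end{equation}

\paragraph{Step 3: The Hub Average.}
The models $x_t^{(i)}$ have the same conditional law, so
\begin{equation}\label{eq:mean}
\E_t\bar u_{t+1}=\E_t\bar y_t
=\bar u_t-\frac{\gamma}{n_s}\sum_i\E_t\nabla f^{(i)}(x_t)
=\bar u_t-\gamma\,\E_t\nabla F(x_t).
\end{equation}
The vectors $y_t^{(i)}$ are conditionally independent, so the law of total
variance gives
\[
\E\,\Var_t(\bar u_{t+1})
=\frac1{n_s^2}\sum_i\E\,\Var_t(y_t^{(i)})+\E\|\bar u_{t+1}-\bar y_t\|^2 .
\]
As $a_t^{(i)}$ is fixed under $\E_t$, the right side of \eqref{eq:local} bounds
$\E\,\Var_t(y_t^{(i)})$. With \eqref{eq:comm} and \eqref{eq:cons}, we get
\begin{equation}\label{eq:var}
\E\,\Var_t(\bar u_{t+1})
\le\frac{\gamma^2\sigma^2}{n_s}
+142\gamma^2\tau^2\Bigl[\frac{\beta_{HSL}}{n_s}
+\frac{\beta_{hs}(1+\beta_{hh})}{n_h}\Bigr]
=\frac{\gamma^2}{n_s}\bigl(\sigma^2+284\beta'\tau^2\bigr).
\end{equation}

\paragraph{Step 4: Descent.}
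Since $\nabla F$ is $L$-Lipschitz,
$F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|^2$ for all $w,w'$.
By \eqref{eq:mean} and Jensen's inequality,
\[
\E_tF(\bar u_{t+1})\le F(\bar u_t)
-\gamma\,\E_t\langle\nabla F(\bar u_t),\nabla F(x_t)\rangle
+\frac L2\Bigl(\gamma^2\,\E_t\|\nabla F(x_t)\|^2+\Var_t(\bar u_{t+1})\Bigr).
\]
Apply $-2\langle g,h\rangle\le\|g-h\|^2-\|h\|^2$ with $g=\nabla F(\bar u_t)$ and
$h=\nabla F(x_t)$, and note that $\E\|g-h\|^2\le L^2r_t^2$. This gives
\[
(1-\gamma L)\,\E\|\nabla F(x_t)\|^2
\le\frac2\gamma\,\E\bigl[F(\bar u_t)-F(\bar u_{t+1})\bigr]
+\frac L\gamma\,\E\,\Var_t(\bar u_{t+1})+L^2r_t^2 .
\]
Insert \eqref{eq:cons} and \eqref{eq:var} and average over $0\le t<T$. The
differences of $F$ sum to at most $\Delta_0$. Dividing by
$1-\gamma L\ge\frac{19}{20}$ proves \eqref{eq:main}, because every $x_t^{(i)}$ has
the law of $x_t$.

Finally, let $R_1,R_2,R_3$ be the three terms in \eqref{eq:rate}. At
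$\gamma=\gamma_*$, the three terms on the right of \eqref{eq:main} are at most
$3(R_1+R_2+20R_3)$, $300R_1$ and $135R_2$. Changing $\gamma$ by a constant factor
changes each of them by a constant factor, so \eqref{eq:rate} follows.
\end{proof}

\section{Additional Results and Remarks}

The proof of Theorem~\ref{thm:main} does not depend on these remarks.

\begin{remark}[Other gossip rules]\label{rem:rules}
Suppose that each hub averages its own model with those of exactly $b$ others. We
use the notation of Appendix~\ref{app:gossip}. Every row of $W$ now has squared
norm $\frac1{b+1}$, and $\frac1{b+1}\le q$ by Jensen's inequality. The arguments for
$\E\bar u$ and $\E\,\CD(U)$ therefore go through, and it remains to check that
$\E C_j^2\le1+\beta_{hh}$. On a fixed $b$-regular graph, $C_j=1$. If each hub picks
its $b$ sources uniformly and independently, as in the pseudocode of \citet{hsl},
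then $C_j$ has the law of $\frac{1+A}{b+1}$, and \eqref{eq:q} gives
\[
\E C_j^2=1+\frac{b(1-p)}{(b+1)^2}\le1+\frac{1-p}{b+1}
=1+\frac{m/(b+1)-1}{m-1}\le1+\beta_{hh}.
\]
Lemma~\ref{lem:gossip} and Theorem~\ref{thm:main} thus hold unchanged for both
rules.
\end{remark}

\begin{remark}[The rate fails for two local steps]\label{rem:local}
This is the familiar client drift of federated averaging. Take $n_s=b_{hs}=2$,
$x_0=1$, exact gradients, and the two objectives $x^2/2\pm(x+\log\cosh x)$ on $\R$.
Then $F(x)=x^2/2$, $L=\cH=2$ and $\sigma=\beta_{HSL}=\beta'=0$. The rate
\eqref{eq:rate} would say that $\frac1T\sum_{t<T}x_t^2=\mathcal O(1/T)$, with
$\gamma$ in a compact interval $I\subset(0,\infty)$ independent of $T$.

With two local steps, both spokes follow $x_{t+1}=\Phi_\gamma(x_t)$, where $\Phi$ is
jointly continuous and $\Phi_\gamma(0)=\gamma\tanh\gamma>0$. The function
$x^2+\Phi_\gamma(x)^2$ is positive on $\R\times I$ and is at least $1$ when
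$|x|\ge1$. By compactness it is bounded below by some $\delta>0$. Hence
$x_t^2+x_{t+1}^2\ge\delta$ for every $t$, and the average does not tend to zero.
\end{remark}

\section{Proof of Lemmas}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}
Translate so that $\bar y=0$, and draw the indices one at a time. Each drawn vector
has mean zero and mean squared norm $\CD(Y)$. Two different draws have expected
inner product
\[
\frac{\|\sum_iy^{(i)}\|^2-\sum_i\|y^{(i)}\|^2}{N(N-1)}=-\frac{\CD(Y)}{N-1}.
\]
The sum of the $b$ draws therefore has variance
$\bigl(b-\frac{b(b-1)}{N-1}\bigr)\CD(Y)$. Divide by $b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gossip}}\label{app:gossip}

\begin{proof}
Write $m=n_h$, $b=b_{hh}$ and $p=b/(m-1)$. The number $A$ of vectors that a given
hub receives is binomial with parameters $m-1$ and $p$. Integrating its generating
function, as in \citet{cs}, we find
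\begin{equation}\label{eq:q}
q:=\E\frac1{1+A}=\int_0^1(1-p+p\theta)^{m-1}\,d\theta=\frac{1-(1-p)^m}{mp},
\qquad\text{so}\qquad\beta_{hh}=\frac{mq-1}{m-1}.
\end{equation}
This formula gives $bq\le1-\frac1m$. Since $\frac1m\le q\le1$, it also gives
$0\le q-\frac1m\le\beta_{hh}\le q$. The last claim of the lemma follows, because
$\Pr(A=0)=(1-p)^{m-1}\le e^{-1}$ implies $q\le\frac12(1+e^{-1})<(5/6)^2$.

Now write $u^{(k)}=\sum_jW_{kj}z^{(j)}$. If hub $k$ receives $A$ vectors, row $k$ of
$W$ has $1+A$ nonzero entries, all equal to $\frac1{1+A}$. So every row has sum $1$
and expected squared norm $q$. Every column has $b+1$ nonzero entries, and the
column sums $C_j$ add up to $m$. The Cauchy--Schwarz inequality, applied across the
columns and then within each column, gives
\begin{equation}\label{eq:cs}
m\le\sum_jC_j^2\le(b+1)\sum_{k,j}W_{kj}^2 .
\end{equation}
As the rows sum to $1$, we may translate so that $\mu=0$. Given $W$, any combination
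$\sum_jw_jz^{(j)}$ then has mean zero and variance $v\sum_jw_j^2$. Apply this to
$u^{(k)}$ and to $\bar u=\frac1m\sum_jC_jz^{(j)}$, and use \eqref{eq:cs}:
\[
\E\bar u=0,\qquad\E\|u^{(k)}\|^2=qv,\qquad
\frac vm\le\E\|\bar u\|^2\le(b+1)q\,\frac vm .
\]
The upper bound proves the claim on $\Var(\bar u)$, since
$(b+1)q\le1-\frac1m+q\le1+\beta_{hh}$. The lower bound and \eqref{eq:cd} give
$\E\,\CD(U)\le(q-\frac1m)v\le\beta_{hh}v$.
\end{proof}

\end{document}
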